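# Undecidability of Global Optimality in Smooth Motion Planning among Ellipsoidal Cylinders

Claude

*Autonomous unpublished manuscript*

## Abstract

Amiri et al. (2026) gave a planner whose cost converges to the least integrated squared $k$th derivative of a collision-free motion. We show that this guarantee cannot be upgraded to a test for optimality or to an error bound on the motion. For every even $k$, including acceleration and snap, we construct one scene of static ellipsoidal cylinders with rational data, in a large fixed dimension. In this scene it is undecidable whether a given two-piece polynomial motion of a point robot is globally optimal, and no algorithm locates an optimal motion to within a fixed distance. Only the start and goal positions vary. The instances satisfy the strongest hypotheses of the convergence theorem, so their optimal costs are computable to any accuracy. With one more dimension and two more obstacles, the theorem's stability hypothesis itself becomes undecidable.

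## 1 Introduction

Smooth robot motions are commonly obtained by minimizing squared acceleration or snap. Obstacles make this problem nonconvex. A computed motion therefore leaves two questions open: whether it is optimal, and how far it lies from an optimal motion.

Existing guarantees answer these questions in special cases. Shortest paths among planar discs can be computed exactly (Chang et al., 2005). A tight semidefinite relaxation proves optimality within a polynomial class (Graesdal et al., 2026). For two robots moving from rest to rest in free space, a minimum-acceleration motion can be certified and recovered to any accuracy (Kamm et al., 2026).

Our setting is the static case of the program of Amiri et al. (2026):

$$
\begin{aligned}
\min_{\gamma\in\mathcal H^k([0,1];\mathbb R^n)}\quad&\int_0^1\|\gamma^{(k)}(t)\|^2\,dt&&\text{smoothness}\\
\text{subject to}\quad&\|\gamma(t)-c_j\|_{\Sigma_j}\ge r_j\quad\text{for all }t,j,&&\text{collision}\\
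&\gamma^{(s)}(0),\ \gamma^{(s)}(1)\text{ given for }0\le s<k.&&\text{boundary}
\end{aligned}\tag{$\mathrm P_\infty$}
$$

Here $\mathcal H^k$ is the Sobolev space and $\|X\|_\Sigma^2=X^\top\Sigma X$ with $\Sigma\succeq0$, as in their Appendix A2.1 and in Graesdal et al. (2026). A singular $\Sigma$ gives an ellipsoidal cylinder. We write $E^\star$ for the optimal value.

Their planner, GlobMP, optimizes splines with $N$ pieces from a fine grid start. By their Theorem 1, its costs tend to $E^\star$ as $N$ grows and the constraint tolerance shrinks, and its curves have subsequences converging to global minimizers. On *stable* instances the costs converge with no tolerance.

We show that three natural improvements are impossible, for every even $k$ and static cylinders in a sufficiently large fixed dimension (Theorem 1).

- **C1.** *Optimality cannot be tested*, even for a spline with two pieces in one fixed scene. No computable number of pieces suffices to expose a suboptimal spline (Corollary 2).
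- **C2.** *Optimal motions cannot be approximated* to within a fixed distance. The convergence of GlobMP's curves therefore has no computable rate.
- **C3.** *Stability cannot be checked*, in a slightly enlarged scene.

To our knowledge, these are the first undecidability results for $(\mathrm P_\infty)$. They need no moving obstacles, speed limits or input bounds.

## 2 Polynomial encoding and scene construction

We encode a Diophantine equation so that its solutions are the only way to improve on a given spline. Fix an even $k\ge2$ and put $d=2k-1$. We work on $I=[-2,2]$; rescaling to $[0,1]$ multiplies all costs by $4^d$ and keeps data rational. Let $E(f)=\int_I\|f^{(k)}\|^2$. Let $\mathcal H_0$ consist of the $\mathcal H^k$ functions whose derivatives of order below $k$ vanish at $\pm2$. The integer $P$ and the rational constants $R,\beta,K,\Lambda,\eta_0$ below are fixed in Appendix A2.3.

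**Profile.** Let $\phi$ be the B-spline of degree $d$ with knots $-2,0,2$ of multiplicities $k,1,k$, scaled so that $\phi(0)=1$. Let $\phi_+$ be its polynomial piece on $[0,2]$, and let $\kappa=E(\phi)$. For $k=2$, we have $\phi(t)=1-\frac34t^2+\frac14|t|^3$ and $\kappa=3$. The excursion $\phi(t)\theta$ costs $\kappa\|\theta\|^2$, so the direction of the vector $\theta$ can store information at no extra cost.

**Clock.** Appendix A2.2 supplies linearly independent vectors $a_0,\dots,a_{P-1}\in\mathbb Q^{4P}$, with indices read modulo $P$. Define

$$
\chi(t)=\beta\sum_{i\ge1}2^{-i}\,(i|t|-1)_+^{d}\,a_i,\qquad y_j(t)=\langle a_j,\chi(t)\rangle.\tag{1}
$$

For its boundary data, $\chi$ is the cheapest curve in the cone $\{x:\langle a_j,x\rangle\ge0\ \forall j\}$. The positive zeros of $y_0$ are exactly the times $1/(Pm)$, $m=1,2,\dots$, and these contacts represent the integers.

Let $\bar x$ be the polynomial of degree at most $d$ with the boundary data of $\chi$. It minimizes $E$ when there are no constraints. Define $U$ and $\varrho$ by

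$$
U=E(\bar x)+\kappa=E(\chi)+\kappa\varrho.\tag{2}
$$

**Equation.** Number the Turing machines $e=1,2,\dots$ and run each on blank input. Let $Z_+$ contain those that halt with output $0$, and $Z_-$ those that halt with another output. By the Davis–Putnam–Robinson–Matiyasevich theorem (Davis, 1973), there are integer polynomials $W_\pm$ such that $e\in Z_\pm$ exactly when $W_\pm(e,m_2,\dots,m_\nu)=0$ is solvable in positive integers. Put

$$
W(m_0,\dots,m_\nu)=\big((m_1-1)^2+W_+^2\big)\big((m_1-2)^2+W_-^2\big),
$$

with $W_\pm$ evaluated at $(m_0,m_2,\dots,m_\nu)$. Set

$$
D=\deg W,\qquad J=\max\{(\nu+1)D,\,2k\},\qquad L=8J+5,\qquad \epsilon=\frac1{2L}.
$$

In terms of contact times, the equation $W=0$ becomes $F=0$ for the polynomial

$$
F(\xi)=(\xi_0\cdots\xi_\nu)^D\;W\!\left(\frac1{P\xi_0},\dots,\frac1{P\xi_\nu}\right).
$$

**Coordinates.** A position is $(\tau,\sigma,\omega,\zeta,x,u)$. The first four entries are scalars and $x\in\mathbb R^{4P}$. The block $u$ has one entry $u_0$, and one entry $u[w]$ for each monomial $w$ of degree $1,\dots,L$ in the variables

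$$z=(\eta,\xi_0,\dots,\xi_\nu,b_0,\dots,b_\nu).$$

For a polynomial $f(z)$ of degree at most $L$, let $\hat f(u)$ be the affine function obtained by replacing each nonconstant monomial $w$ with $u[w]$. Let $\mathcal Q$ consist of:

- the zero function;
- $\pm(u[ww']-u[w]u[w'])$, for $1\le\deg w<L$ and $\deg w'=1$;
- $\hat f$ for $f=\eta_0-\eta$, $\ \xi_i-\eta$, $\ \pm(b_i\phi_+(\xi_i)-\xi_i)$ and $\pm F$, where $0\le i\le\nu$;
- $u_0^2-\frac34$ and $u_0\big(u[\xi_1]-\frac3{4P}\big)$.

**Obstacles.** The collision constraints are

$$
\begin{aligned}
&\Lambda\tau^2+\zeta(\zeta-1)\ge0,&&\text{post}\\
&\Lambda\tau^2+\zeta(\zeta+R)+\|u\|^2-\varrho+\epsilon^2u[\eta^L]+\epsilon q(u)\ge0\quad(q\in\mathcal Q),&&\text{gates}\\
&\zeta^2+(\langle a_j,x\rangle+R)^2\ge R^2\quad(0\le j<P),&&\text{fences}\\
&K(A^2+\zeta^2)+(B+\omega-R)^2\ge R^2.&&\text{tests}
\end{aligned}\tag{3}
$$

There is one test for each of the following pairs $(A,B)$ of linear forms, with $0\le i\le\nu$:

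$$
\big(\tau-u[b_i],\ \langle a_0,x\rangle\big),\qquad
\big(\tau-u[b_i],\ u[\eta]-\langle a_1,x\rangle\big),\qquad
\big(\tau,\ \pm(u[\xi_0]-\sigma)\big).\tag{4}
$$

**Instances.** The instance $\mathcal I_e$ has the obstacles (3) and the boundary data shared by the curves

$$
\bar\gamma_e(t)=\Big(t,\tfrac1{Pe},0,\phi(t),\bar x(t),0\Big),\qquad
\gamma_\theta(t)=\Big(t,\tfrac1{Pe},0,0,\chi(t),\phi(t)\theta\Big).\tag{5}
$$

The spline $\bar\gamma_e$ passes on one side of the post and costs $U$. On the other side, the gates offer a saving of order $\eta^L$ if $\theta$ stores a real zero of $F$. The tests force that zero to consist of contact times.

## 3 Theory

We first recall the hypotheses of the convergence theorem. Call an instance *regular* if it is feasible, its endpoints satisfy all constraints strictly, and at each feasible position some direction increases every active constraint to first order. For our boundary conditions, regularity gives Assumptions 1–3 of Amiri et al. (2026).

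An instance is *stable* if $E^\star$ is the infimum of the costs of curves that satisfy all constraints strictly at all times. By compactness of the time interval, this agrees with their definition through inflated obstacles. Every feasible instance has a minimizer, by the direct method.

**Theorem 1 (limits of global convergence).** *Let $k\ge2$ be even. There are a dimension $n$, finitely many static ellipsoidal cylinders in $\mathbb R^n$ with rational data, a vector $v\in\mathbb Q^n$, and a rational spline $\bar\gamma$ of degree $2k-1$ with two equal pieces, such that the following holds. For $e\ge1$, let $\mathcal I_e$ be the instance of $(\mathrm P_\infty)$ with these obstacles and the boundary data of $\bar\gamma_e=\bar\gamma+v/e$.*

**(i)** *Every $\mathcal I_e$ is regular and stable, and $\bar\gamma_e$ is feasible for it.*

**(ii)** *The spline $\bar\gamma_e$ is a global minimizer if and only if machine $e$ does not halt.*

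**(iii)** *No algorithm returns, for every $e$, a rational point within distance $1/2$ of the midpoint $\gamma(1/2)$ of some global minimizer of $\mathcal I_e$.*

**(iv)** *After one coordinate and two fixed cylinders are added, the instances remain feasible with strictly feasible endpoints, and it is undecidable which of them are stable.*

Two pieces are the fewest possible in (ii) at this degree. A single feasible polynomial of degree at most $2k-1$ is the obstacle-free minimizer, so it is always optimal.

The proof (Appendix A3) has three steps. The obstacles share an interior point, which gives regularity and stability. An integer zero of $W$ gives a curve cheaper than $\bar\gamma_e$. Finally, any cheaper curve is so close to some $\gamma_\theta$ that the stored numbers round to an integer zero.

**Corollary 2.** *For the instances $\mathcal I_e$ of Theorem 1:*

**(i)** *The optimal cost can be computed from $e$ to any prescribed accuracy.*

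**(ii)** *An algorithm that accepts only globally optimal curves, and may otherwise run forever, fails to accept infinitely many optimal $\bar\gamma_e$.*

**(iii)** *For suboptimal $\bar\gamma_e$, let $N(e)$ be the least $N$ such that some cheaper feasible spline has at most $N$ pieces and degree at most $N$, with arbitrary knots. Then $N(e)$ is finite, but no computable function bounds it.*

By (ii), no hierarchy of relaxations with machine-checkable certificates can certify every optimal spline in this scene.

## 4 Conclusion

For even $k$ and ellipsoidal cylinders in high dimension, the optimal cost of our regular instances can be approximated. Exact optimality cannot be decided, and an optimal motion cannot be located. Whether the same holds for round balls, for dimensions two and three, or for odd $k$ remains open.

## References

- M. Amiri, S. Didari, D. Ataee Tarzanagh, H. Moon, Y. Kwon. Continuous-time motion planning and steering with global convergence. arXiv:2610.30607, 2026.
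- T. Boggio. Sulle funzioni di Green d'ordine $m$. *Rend. Circ. Mat. Palermo* 20, 1905.
- D. Bondar, A. Pechen. Uncomputability and complexity of quantum control. *Sci. Rep.* 10, 2020.
- J. Canel. Bellman's forest problem and computability. arXiv:2609.31352, 2026.
- J. Canny, J. Reif. New lower bound techniques for robot motion planning problems. *FOCS*, 1987.
- E.-C. Chang, S. W. Choi, D. Kwon, H. Park, C. Yap. Shortest path amidst disc obstacles is computable. *SoCG*, 2005.
- M. Davis. Hilbert's tenth problem is unsolvable. *Amer. Math. Monthly* 80, 1973.
- C. de Boor. *A Practical Guide to Splines*. Springer, 1978.
- B. Graesdal, A. Amice, P. Parrilo, R. Tedrake. Semidefinite relaxations for collision-free motion planning. arXiv:2606.14063, 2026.
- J. Kamm, A. Terpin, R. D'Andrea. A complete analytical characterization of optimal collision-free motion for two robots. arXiv:2610.41558, 2026.
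- Y. Lee, H. Boche, G. Kutyniok. Computability of optimizers. *IEEE Trans. Inf. Theory* 70, 2024.
- J. Reif. Complexity of the mover's problem and generalizations. *FOCS*, 1979.
- D. Richardson. Some undecidable problems involving elementary functions of a real variable. *J. Symbolic Logic* 33, 1968.
- H. Robbins. Junction phenomena for optimal control with state-variable inequality constraints of third order. *J. Optim. Theory Appl.* 31, 1980.
- I. J. Schoenberg. *Cardinal Spline Interpolation*. SIAM, 1973.
- J. Schwartz, M. Sharir. On the piano movers' problem II. *Adv. Appl. Math.* 4, 1983.
- E. Specker. Der Satz vom Maximum in der rekursiven Analysis. In *Constructivity in Mathematics*, 1959.
- A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. Univ. of California Press, 1951.

# Appendix

## A1 Addendum to Section 1: related work

**Complexity of motion planning.** The existence of a path in a semialgebraic free space is decidable (Schwartz and Sharir, 1983), though PSPACE-hard (Reif, 1979). Shortest paths among polyhedra in $\mathbb R^3$ are NP-hard to compute (Canny and Reif, 1987). Optimality within a fixed spline class is decidable by quantifier elimination (Tarski, 1951). Theorem 1 shows that decidability is lost when a spline must compete with all $\mathcal H^k$ curves.

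**Computability in optimization.** The gap between computing an optimal value and computing an optimizer is classical (Specker, 1959; Lee et al., 2024). Canel (2026) discusses it for shortest escape paths. The counterexamples in those works use general computable functions or real inputs, whereas our input is one rational number in a fixed quadratic scene. Using a periodic function to select integers goes back to Richardson (1968), and Diophantine reductions also appear in control (Bondar and Pechen, 2020). Our data contain no periodic function or integer variable, so the motion has to generate the integers itself. Replacing monomials by new coordinates is a standard device.

**Infinitely many contacts.** Optimal trajectories with infinitely many contacts are known from state-constrained control (Robbins, 1980). Our clock is an exponential spline in the sense of Schoenberg (1973), transformed by the inversion $f\mapsto t^df(1/t)$. The reduction needs its specific contact times $1/(Pm)$ and its rational data.

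## A2 Addendum to Section 2: profile, clock and constants

### A2.1 The profile

By standard properties of B-splines (de Boor, 1978), $\phi$ is even, positive on $(-2,2)$, of class $C^{2k-2}$ on $I$, and in $\mathcal H_0$. Its pieces have rational coefficients.

**Lemma 3 (profile).** *There is $C_0$ with $|\phi(t)-1|\le C_0t^2$ on $I$ such that every vector-valued $f\in\mathcal H_0$ satisfies:*

(a) $\|f\|_\infty+\|f'\|_\infty\le C_0\sqrt{E(f)}$;

(b) $E(f)=\kappa\|f(0)\|^2+E(f-\phi f(0))$;

(c) $E(f)\ge\kappa\|f(t)\|^2$ *for every* $t\in I$.

*Proof.* The bound on $\phi$ follows from $\phi'(0)=0$. Part (a) follows from Taylor's formula at $-2$, since $k\ge2$. The distribution $\phi^{(2k)}$ is a point mass at $0$, so $\phi$ is $E$-orthogonal to all functions in $\mathcal H_0$ that vanish at $0$. This gives (b).

For scalar $f\ne0$, the maximum of $f(t)^2/E(f)$ is $G(t,t)$, where $G$ is the Green function of $d^{2k}/dt^{2k}$ with clamped ends. Boggio's (1905) formula gives $G(t,t)=c\,(4-t^2)^{2k-1}$ with $c>0$. Hence $G(t,t)\le G(0,0)$, which equals $1/\kappa$ by (b). Summing over coordinates gives (c). ∎

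### A2.2 The clock

**Lemma 4 (periodic clearance).** *For all large $P$ there is an even, $P$-periodic sequence $\Gamma:\mathbb Z\to\mathbb Q$ such that the matrix $(\Gamma(i-j))_{0\le i,j<P}$ is positive definite and*

$$Y(s)=2^s\sum_{i\in\mathbb Z}2^{-i}\,\Gamma(i)\,(i-s)_+^d$$

*is continuous and $P$-periodic, vanishes on $P\mathbb Z$, and satisfies $Y(s)\ge c\operatorname{dist}(s,P\mathbb Z)^2$ for some $c>0$.*

*Proof.* Let $\delta=2^{-P}P^d$. Set

$$\Gamma(0)=1,\qquad\Gamma(\pm1)=2\delta\alpha_1,\qquad\Gamma(\pm2)=4\delta\alpha_2,$$

and let $\Gamma$ vanish on the other residues. The series converges locally uniformly, and shifting its index shows that $Y$ has period $P$. It therefore suffices to study $s\in[2-P,2]$, where

$$
2^{-s}Y(s)=\sum_{j\ge0}\ \sum_{|r|\le2}2^{-jP-r}\,\Gamma(r)\,(jP+r-s)_+^d.\tag{6}
$$

On $[-1,2]$ the right side equals $(-s)_+^d+\delta f_P(s)$, with

$$
f_P(s)=\alpha_1(1-s)_+^d+\alpha_2(2-s)_+^d+T_0(s)+\delta\big(\alpha_1T_1(s)+\alpha_2T_2(s)\big).
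$$

The $T_i$ collect the terms with $j\ge1$. They are rational polynomials of degree at most $d$ and do not depend on $\alpha_1,\alpha_2$. As $P\to\infty$, the coefficients of $T_1$ and $T_2$ stay bounded, and

$$T_0(s)=\sum_{j\ge1}2^{-(j-1)P}(j-s/P)^d\longrightarrow1$$

coefficientwise.

Impose $f_P(0)=f_P'(0)=0$. This is a rational linear system in $\alpha_1,\alpha_2$ that converges to the nonsingular system

$$\alpha_1+2^d\alpha_2=-1,\qquad\alpha_1+2^{d-1}\alpha_2=0.$$

For large $P$ it thus has a rational solution, which tends to $(1,-2^{1-d})$. With $h(s)=(1-s)_+^d$, it follows that

$$f_P\longrightarrow f,\qquad f(s)=h(0)+h(s)-2h(s/2),\qquad\text{in }C^2[-1,2].$$

The function $h$ is convex, and strictly convex near $0$. So $f(s)>0$ for $s\ne0$, and $f''(0)=d(d-1)/2>0$. Since $f_P$ has a double zero at $0$, we get $f_P(s)\ge c's^2$ on $[-1,2]$ for some $c'>0$ and all large $P$.

On $[2-P,-1]$ we have $jP-s\ge1$, so $(jP+r-s)_+\le3(jP-s)$. Each term of (6) with $r\ne0$ is then $O(\delta)$ times the positive term with the same $j$ and $r=0$. Hence $Y>0$ on this interval for large $P$, which completes the lower bound.

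Finally, $\delta\to0$, so the matrix is strictly diagonally dominant and hence positive definite. ∎

Factor this matrix over $\mathbb Q$ as $V\operatorname{diag}(\lambda_i)V^\top$ with $\lambda_i>0$, and write each $\lambda_i$ as a sum of four rational squares. This gives linearly independent $a_j\in\mathbb Q^{4P}$ with $\langle a_i,a_j\rangle=\Gamma(i-j)$. These are the vectors used in (1). Put $M=4\,d!\sum_{i\ge1}2^{-i}i^d$.

**Lemma 5 (clock).** *For rational $\beta>0$:*

(a) *$\chi\in C^k$, and its boundary data and $E(\chi)$ are rational.*

(b) *Each $y_j$ is nonnegative on $I$ and positive at $\pm2$. At $t=1/(Pm)$, $m\ge1$, we have $y_0=0<y_1$. For some $c>0$,*

$$y_0(t)\ge c\,y_1(t)\operatorname{dist}(1/t,P\mathbb Z)^2\qquad(0<t\le2).$$

(c) *If $x-\chi\in\mathcal H_0$ and $\langle a_j,x\rangle\ge-\mu$ on $I$ for all $j$, then*

$$E(x)\ge E(\chi)+E(x-\chi)-\beta M\mu.$$

*Proof.* For $t\ne0$ and $s=1/|t|$, shifting the index in (1) gives

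$$y_j(t)=\beta|t|^d\,2^{-s}\,Y(s-j).$$

Lemma 4 now gives (b), and also $y_i(\pm1/i)=0$ for every $i\ge1$.

The series (1) converges in $C^{2k-2}$, so $\chi\in C^k$. On $[1,2]$ and $[-2,-1]$ it is a polynomial. Its coefficients are rational, because sums of $2^{-i}i^r$ over residue classes are rational. For $f\in\mathcal H^k$, integrate by parts term by term. Since $k$ is even,

$$
\int_I\langle\chi^{(k)},f^{(k)}\rangle=\sum_{r=0}^{k-1}(-1)^r\Big[\langle\chi^{(k+r)},f^{(k-1-r)}\rangle\Big]_{-2}^{2}+\beta\,d!\sum_{i\ge1}2^{-i}i^d\,\big\langle a_i,\,f(\tfrac1i)+f(-\tfrac1i)\big\rangle.\tag{7}
$$

For $f=\chi$ the last sum vanishes, so $E(\chi)$ is rational. For $f=x-\chi$ the boundary terms vanish and $\langle a_i,f(\pm1/i)\rangle\ge-\mu$. The integral is then at least $-\beta M\mu/2$, and expanding $E(\chi+f)$ proves (c). ∎

### A2.3 Choice of constants

The constants are chosen in the following order. None depends on $e$.

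1. Take $P$ so large that Lemma 4 holds, $P\ge4\|\phi'\|_\infty$, and $4\dim(u)/P^2\le1/16$.

2. Take $R\ge1$ so that $|\zeta|$, all $|\langle a_j,x\rangle|$ and all $|B+\omega|$ are at most $R$ along every curve $\gamma$ with the boundary data (5) and cost at most $U$. One $R$ serves all $e$ and all $\beta\in(0,1]$. Indeed, $U$ and $\|\bar\gamma_e\|_\infty$ are uniformly bounded, and Lemma 3(a) applies to $\gamma-\bar\gamma_e$, whose cost is at most $4U$.

3. Take $\beta\in(0,1]$ so small that
$$\beta M\le\kappa/2,\qquad 7/8\le\varrho\le1,\qquad\phi^2+2R\langle a_j,\bar x\rangle\ge0\ \text{ on }I\text{ for all }j.$$
The second condition is possible because $0\le E(\chi)-E(\bar x)=O(\beta^2)$. For the third, $\langle a_j,\bar x\rangle/\beta$ is a fixed polynomial that is positive near $\pm2$, and $\phi$ has a positive lower bound elsewhere.

4. Take $K\ge\max\{2RC_0,\ 4R\|y_0''\|_\infty\}$ with $K(t^2+\phi(t)^2)>R^2$ on $I$.

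5. Write the post and each gate as $\Lambda\tau^2+Q(\zeta,u)\ge0$. Take $\Lambda\ge1$ with
$$|Q(\phi(t)X)-Q(X)|\le\Lambda t^2\qquad(t\in I,\ \|X\|\le1)\tag{8}$$
for all these $Q$. This is possible since $|\phi(t)-1|\le C_0t^2$. The choice does not depend on $\eta_0$, which enters only a constant term.

6. Take $\eta_0\in(0,1]$ small enough for Lemma 8.

## A3 Addendum to Section 3: theory and proofs

### A3.1 Preliminaries

**Lemma 6 (regularity).** *The constraints (3) describe ellipsoidal cylinders with rational data. Each $\mathcal I_e$ is regular, and $\bar\gamma_e$ is feasible with cost $U$. Every feasible curve is an $\mathcal H^k$ limit of strictly feasible curves with the same boundary data.*

*Proof.* Write each constraint as $G\ge0$. Every $q\in\mathcal Q$ has $|q(0)|\le1$, and its quadratic part is at most $\|u\|^2$ in absolute value. So each $G$ is a rational quadratic polynomial that is strictly convex as a function of some independent linear forms.

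Let $p$ be a point with $\tau=\sigma=0$, $u=0$, $\omega=R$, all $\langle a_j,x\rangle=-\frac12$, and $\zeta>0$ small. Substitution gives $G(p)<0$ for all four families. Completing the square and dividing by a positive rational therefore puts each constraint in the form $\|X-c\|_\Sigma\ge1$, with $c$ and $\Sigma\succeq0$ rational.

If $G(X)=0$, convexity gives $\nabla G(X)^\top(X-p)\ge-G(p)>0$. Thus the direction $X-p$ increases every active constraint.

The curve $\bar\gamma_e$ satisfies the fences by choice 3 and the tests by choice 4. It satisfies the post and gates by (8), since $Q(1,0)\ge0$ for each of them. Its cost is $U$ by (2). At the endpoints all constraints are strict, because $\tau=\pm2$ and $y_j(\pm2)>0$.

For feasible $\gamma$ and $s>0$, the curve $\gamma_s=\gamma+s\phi\,(\gamma-p)$ has the same boundary data. Convexity gives

$$G(\gamma_s)\ge G(\gamma)+s\phi\,\big(G(\gamma)-G(p)\big)>0\quad\text{on }(-2,2).$$

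Also $\gamma_s\to\gamma$ in $\mathcal H^k$ as $s\to0$. ∎

### A3.2 Proof of Theorem 1

**Lemma 7 (an integer zero gives a cheaper curve).** *If $e\in Z_+\cup Z_-$, then $\mathcal I_e$ has a feasible curve of cost below $U$.*

*Proof.* Take a positive integer zero $m$ of $W$ with $m_0=e$. Put $\xi_i=1/(Pm_i)$ and $b_i=\xi_i/\phi(\xi_i)$, and let $0<\eta\le\min\{\eta_0,\xi_0,\dots,\xi_\nu\}$. By choice 1, $\phi(\xi_i)\ge3/4$, so every entry of $z$ lies in $(0,2/P]$. Define

$$\theta[w]=w(z),\qquad\theta_0=\pm\Big(\varrho-\epsilon^2\eta^L-\sum_w w(z)^2\Big)^{1/2},$$

with the plus sign if $m_1=1$ and the minus sign if $m_1=2$. Choices 1 and 3 give $\theta_0^2\ge3/4$. Hence $q(\theta)\ge0$ for all $q\in\mathcal Q$, and $\|\theta\|^2=\varrho-\epsilon^2\eta^L$. By (2),

$$E(\gamma_\theta)=U-\kappa\epsilon^2\eta^L<U.$$

The curve $\gamma_\theta$ satisfies the post because $\zeta=0$, the gates by (8), and the fences because $y_j\ge0$. For a test it suffices that $KA^2\ge2RB$ along the curve. We check the three types in (4).

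In the first two types, $A(t)=t-b_i\phi(t)$ vanishes at $\xi_i$ and has derivative at least $1/2$. Thus $A^2\ge(t-\xi_i)^2/4$.

- For the first type, $y_0$ has an interior minimum of value $0$ at $\xi_i$. So $B\le\frac12\|y_0''\|_\infty(t-\xi_i)^2$, and choice 4 applies.
- For the second type, $KA^2+2Ry_1$ has a positive minimum on $I$, since $y_1(\xi_i)>0$. This minimum does not depend on $\eta$, so it exceeds $2R\eta\|\phi\|_\infty$ once $\eta$ is small.
- For the third type, $A=t$ and $|B|\le|\phi(t)-1|\le C_0t^2$, and choice 4 applies. ∎

**Lemma 8 (a cheaper curve gives an integer zero).** *For sufficiently small $\eta_0$, independent of $e$, every feasible curve of $\mathcal I_e$ with cost below $U$ satisfies one of the following:*

- *$e\in Z_+$ and $u_0(0)\ge2/3$;*
- *$e\in Z_-$, $u_0(0)\le-2/3$, and $u_0\le1/4$ on $I$.*

*Proof.* Let $\gamma$ be such a curve. Constants in $O(\cdot)$ are independent of $e$, $\gamma$ and $\eta_0$.

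*Step 1: the cost inequality.* Since $\tau(\pm2)=\pm2$, there is a time $t_0$ with $\tau(t_0)=0$. The post forces $\zeta(t_0)\ge1$ or $\zeta(t_0)\le0$. In the first case Lemma 3(c) gives $E(\gamma)\ge\kappa+E(\bar x)=U$, a contradiction. Hence $-R\le\zeta(t_0)\le0$.

Since $|\langle a_j,x\rangle|\le R$, the fences and Lemma 3(c) give

$$\langle a_j,x\rangle\ge-\zeta^2/R\ge-E(\zeta)/\kappa\quad\text{on }I.$$

Lemma 5(c) and choice 3 then give $E(x)\ge E(\chi)+E(x-\chi)-E(\zeta)/2$. Put $\theta=u(t_0)$ and

$$\Delta=E(\tau)+E(\sigma)+E(\omega)+\tfrac12E(\zeta)+E(x-\chi)+\big(E(u)-\kappa\|\theta\|^2\big).$$

All six terms are nonnegative, the last by Lemma 3(c). We have $E(\gamma)\ge E(\chi)+\kappa\|\theta\|^2+\Delta$, so (2) yields

$$0\le\Delta<\kappa(\varrho-\|\theta\|^2).$$

In particular $\|\theta\|<1$. Write $g=\theta[\eta^L]$. At $t_0$ we have $\zeta(\zeta+R)\le0$, so the gates give

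$$\epsilon^2g+\epsilon q(\theta)\ge\varrho-\|\theta\|^2>\Delta/\kappa\qquad(q\in\mathcal Q).$$

Taking first $q=0$ and then any $q$, we obtain

$$g>0,\qquad\Delta<\kappa\epsilon^2g,\qquad q(\theta)\ge-\epsilon g\quad(q\in\mathcal Q).\tag{9}$$

*Step 2: the stored numbers.* Let $z=(\eta,\xi,b)$ now denote the degree-one entries of $\theta$. They have absolute value below $1$. Induction on the degree, using the product relations in (9), gives $|\theta[w]-w(z)|\le L\epsilon g=g/2$ for every monomial $w$.

For $w=\eta^L$ this says $g\le2\eta^L$. As $L$ is odd, $\eta>0$, and so $\epsilon g\le\eta/2$. The other members of $\mathcal Q$ now give

$$
\eta\le2\eta_0,\qquad\eta/2\le\xi_i<1,\qquad|\theta_0|\ge3/4,\qquad b_i\phi(\xi_i)-\xi_i=O(\eta^L),\qquad F(\xi)=O(\eta^L).\tag{10}
$$

By the first inequality, choosing $\eta_0$ small makes $\eta$ as small as the rest of the proof requires.

*Step 3: the curve is close to $\gamma_\theta$.* By Lemma 3(a), all blocks of $\gamma-\gamma_\theta$ other than $u$ are uniformly $O(\Delta^{1/2})$. In particular $|t_0|=|\tau(t_0)-t_0|=O(\Delta^{1/2})$. Since $\|u'\|_\infty=O(1)$, we get $u(0)-\theta=O(\Delta^{1/2})$. Lemma 3(b) then gives

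$$E(u-\phi u(0))=E(u)-\kappa\|u(0)\|^2=O(\Delta^{1/2}).$$

Because $\Delta=O(\eta^L)$ and $L/4\ge2J+1$,

$$\|\gamma-\gamma_\theta\|_\infty=O(\Delta^{1/4})=O(\eta^{2J+1}).\tag{11}$$

*Step 4: rounding.* Since $B+\omega\le R$, each test implies $B+\omega\le K(A^2+\zeta^2)/R$ at all times. Evaluate the first two tests in (4) at $t=\xi_i$. There $A$, $\zeta$ and $\omega$ are $O(\eta^{2J+1})$, by (10) and (11). Hence

$$y_0(\xi_i)=O(\eta^{2J+1}),\qquad y_1(\xi_i)\ge\phi(\xi_i)\eta-O(\eta^{2J+1})\ge\tfrac12\eta\min_{[0,1]}\phi.$$

By Lemma 5(b), the number $s_i=1/(P\xi_i)$ lies within $O(\eta^J)$ of an integer $m_i$. Since $s_i>1/P$, this integer is positive.

Next, $s_i=O(1/\eta)$, so (10) and the mean value theorem give

$$W(s)=\frac{F(\xi)}{(\xi_0\cdots\xi_\nu)^D}=O(\eta^{L-J}),\qquad W(m)-W(s)=O(\eta^{J-D+1}).$$

Thus the integer $W(m)$ is $O(\eta)$, and therefore zero.

The last tests in (4), evaluated at $t=0$, give $\xi_0-1/(Pe)=O(\eta^{2J+1})$. Both $\xi_0$ and $1/(Pe)$ are then at least $\eta/4$. Taking reciprocals gives $s_0-e=O(\eta^{2J-1})$, so $m_0=e$. By the form of $W$, either $m_1=1$ and $e\in Z_+$, or $m_1=2$ and $e\in Z_-$.

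*Step 5: the sign.* In these two cases, respectively,

$$\xi_1-\frac3{4P}=\pm\frac1{4P}+O(\eta).$$

By (9), the product of this number with $\theta_0$ is at least $-\eta/2$. Since $|\theta_0|\ge3/4$, the two factors have the same sign. The claims about $u_0$ follow from (11) and $\phi\ge0$. ∎

**Proof of Theorem 1.** Part (i) is Lemma 6. Part (ii) follows from Lemmas 7 and 8, because $Z_+\cup Z_-$ is the set of halting machines.

(iii) No decidable set $S$ contains $Z_+$ and avoids $Z_-$. Otherwise the recursion theorem would give a machine $e$ that outputs $1$ if $e\in S$ and $0$ if not, a contradiction.

For $e\in Z_\pm$, Lemmas 7 and 8 show that every minimizer has $\pm u_0\ge2/3$ at the middle of the time interval. Given an algorithm as in (iii), the set of $e$ for which its output has $u_0>0$ would be such a set $S$.

(iv) Add a coordinate $\psi$ with zero boundary data, and the two constraints

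$$(u_0-\tfrac12)^2+(\psi\pm\tfrac14)^2\ge\tfrac1{16}.$$

When $\psi=0$ both hold, and they hold strictly unless $u_0=1/2$. So $E^\star$ is unchanged and the endpoints remain strictly feasible.

Suppose $e\notin Z_+$. Then $\mathcal I_e$ has a minimizer with $u_0\le1/4$ throughout: $\bar\gamma_e$ if the machine does not halt, and any minimizer if $e\in Z_-$. Its close approximations from Lemma 6, extended by $\psi=0$, are strictly feasible. The enlarged instance is stable.

Suppose $e\in Z_+$. By Lemma 8, a strictly feasible curve of cost below $U$ has $u_0=1/2$ at some time. At that time $|\psi|>1/2$, so $E(\psi)\ge\kappa/4$ by Lemma 3(c). Every strictly feasible curve thus costs at least $\min\{U,E^\star+\kappa/4\}$, which exceeds $E^\star$ by Lemma 7.

The enlarged instance is therefore unstable exactly for $e\in Z_+$, and this set is undecidable. ∎

**Proof of Corollary 2.** (i) Let $E_N(\tilde r)$ be the optimum over splines of degree $2k-1$ with $N$ equal pieces, with all radii changed by $\tilde r$. It is computable by quantifier elimination (Tarski, 1951).

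Theorem 1 of Amiri et al. (2026) gives $E_N(0)\to E^\star$ on stable instances. It also gives an explicit sequence $\delta_N\to0$ such that, beyond a threshold computable from the data, $E_N(-\delta_N)-\delta_N$ is at most $E^\star$ and tends to $E^\star$. Increase $N$ until these upper and lower bounds are close enough.

(ii) If only finitely many optimal $\bar\gamma_e$ were missed, the non-halting machines could be enumerated.

(iii) A suboptimal $\bar\gamma_e$ has a cheaper strictly feasible competitor, by Lemma 6. Polynomials with the same boundary data approximate it in $\mathcal H^k$, so $N(e)$ is finite. For given $e$ and $N$, the existence of a cheaper feasible spline of that size is a first-order statement over the reals, and hence decidable. A computable bound on $N(e)$ would therefore decide the halting problem. ∎

### A3.3 Scope of the construction

Evenness of $k$ fixes the sign of the contact forces in (7). The fences use singular weight matrices to provide flat faces, so the proof does not cover round balls or bounded ellipsoids. The boundary derivatives are not all zero. The dimension depends on $k$ and on the fixed polynomial $W$, and we have not optimized it. The savings in Lemma 7 can be extremely small, so the result places no obstacle in the way of finding motions of nearly optimal cost.
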